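\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bbr}{\mathbb{R}}

\title{Asymptotic normality of the SARIS estimator of ratios of
normalizing constants: a short proof by coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes factors and likelihood ratios in latent variable models are ratios of
normalizing constants. The SARIS algorithm of Gu\'edon, Baey and Kuhn
estimates such a ratio recursively. Their main theorem says that the averaged
iterates are asymptotically Gaussian and can attain the variance of optimal
ratio importance sampling. We give a short self-contained proof. The draws of
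the algorithm are coupled with an independent sample from the limiting
proposal, and the estimation error equals an empirical mean over that sample,
up to a negligible term. No theorem of stochastic approximation, no martingale
central limit theorem and no derivative is needed. One assumption on the
optimal proposal turns out to be superfluous. For arbitrary unnormalized
proposals, an example shows that the original hypotheses must be strengthened,
and we prove the corrected statement.
\end{abstract}

\section{Introduction}

Many comparisons between statistical models come down to a ratio of two
intractable integrals. Two standard estimators of such a ratio are bridge
sampling \citep{meng1996} and ratio importance sampling
\citep{torrie1977,chen1997}. When both are tuned optimally the second has the
smaller variance, but its optimal proposal depends on the ratio to be computed.

\citet{gbk2024} remove this circularity with a Robbins--Monro recursion, named
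SARIS, in which each point is drawn from a proposal indexed by the current
estimate. Their main result is a central limit theorem for the averaged
iterates, together with the optimal proposal and its variance (their
Proposition~2). They extend it to proposals known up to a constant, which makes
the optimal choice usable (their Proposition~4). Their proofs check the
hypotheses of two general theorems of stochastic approximation, and most of the
work lies in those theorems.

We give here a direct proof, common to both versions of the algorithm. It rests
on three facts. The mean increment is exactly a negative multiple of the
current error. The sum of the increments is small, by summation by parts. And
the increments can be coupled with independent and identically distributed
(i.i.d.) variables. Apart from elementary integration theory, we use two
textbook results: a nonnegative supermartingale converges almost surely (a.s.)
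to a finite limit, and i.i.d.\ variables with finite variance obey the central
limit theorem.

We obtain Proposition~2 of \citet{gbk2024} with no additional hypothesis, and
their result on the optimal unnormalized proposal with one hypothesis fewer.
Their statements on \emph{arbitrary} unnormalized proposals are false as
printed. We prove these under two conditions on the normalizing constant of the
proposal, and show that neither condition can be omitted.

Section~\ref{sec:setting} fixes the notation and reviews the available proofs.
Section~\ref{sec:results} describes the coupling and states the results.
Section~\ref{sec:compare} compares them with the original statements, and
Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Ratios of normalizing constants and the SARIS algorithm}
\label{sec:setting}

\subsection{Setting and objective}

Let $f_0,f_1$ be positive integrable functions on a $\sigma$-finite measure
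space $(\mathcal{Z},\mu)$. Put $c_i=\int f_i\,d\mu>0$ and $p_i=f_i/c_i$. The
quantity to estimate is $r^*=c_0/c_1$.

For each $r\in\bbr$ we are given a proposal $\tilde\pi_r=c(r)\pi_r$, jointly
measurable in $(r,z)$, where $\pi_r$ is a probability density and
$0<c(r)<\infty$. We only require $\pi_r$ to be positive where $f_0\neq rf_1$,
and we set $0/0=0$. From a fixed $r_0\in\bbr$, the algorithm draws $Z_{k+1}$
from $\pi_{r_k}$, conditionally on the past, and computes
\begin{equation}\label{eq:saris}
 r_{k+1}=r_k+\gamma_kH_{r_k}(Z_{k+1}),
 \qquad H_r=\frac{f_0-rf_1}{\tilde\pi_r}.
\end{equation}
\citet{gbk2024} call this recursion SARIS when $c\equiv1$, and SARIS-EXT in
general. Integration gives
\begin{equation}\label{eq:drift}
 \int H_r\,\pi_r\,d\mu=-\frac{c_1}{c(r)}\,(r-r^*).
\end{equation}
The objective is the limit law of $r_n^{AV}=\frac1n\sum_{k=0}^nr_k$.

\subsection{State of the art}

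\paragraph{The original proof}
\citet{gbk2024} deduce consistency from \citet[Section~5.1]{bmp1990} and
asymptotic normality from \citet[Chapter~4]{duflo1996}. For the optimal
proposal they also differentiate $r\mapsto\int|f_0-rf_1|\,d\mu$, through a
study of the level sets of $f_0/f_1$, which are assumed negligible. We know of
no other proof written for SARIS.

\paragraph{Averaged stochastic approximation}
The central limit theorem for averaged iterates is due to \citet{ruppert1988}
and \citet{polyak1992}. The usual proof compares the algorithm with an
auxiliary linear recursion, estimates the products that solve this recursion,
and ends with a martingale central limit theorem. General versions are in
\citet{fort2015} and \citet{dereich2019}. We borrow three elementary devices
from this literature: the supermartingale argument of \citet{robbins1971}, the
mean square recursion of \citet{chung1954}, and the summation by parts used by
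\citet{bach2011}. The last authors, who work with i.i.d.\ data, also compare
each increment with its value at the root. In SARIS the law of the draws moves
with $r_k$, and the purpose of our coupling is to make that comparison
possible.

\paragraph{Adaptive importance sampling}
Central limit theorems in which an adaptive proposal performs as well as its
limit are given by \citet{delyon2018} for integrals, by martingale methods, and
by \citet{he2021} for root finding. Coupling an adaptive algorithm with a
non-adaptive one is a known idea for Markov chain Monte Carlo
\citep{roberts2007} and for sequential Monte Carlo \citep{delmoral2012}. The
construction below is the classical maximal coupling \citep{lindvall1992}.

\section{A coupling approach to the SARIS algorithm}\label{sec:results}

\subsection{Description of the coupling}\label{sec:coupling}

For the purpose of the analysis, we generate $Z_{k+1}$ as follows.
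\begin{enumerate}
 \item Draw $W_{k+1}$ from $\pi_{r^*}$, independently of the past.
 \item With probability $\min\{1,\pi_{r_k}(W_{k+1})/\pi_{r^*}(W_{k+1})\}$, set
 $Z_{k+1}=W_{k+1}$.
 \item Otherwise draw $Z_{k+1}$ from the density proportional to
 $(\pi_{r_k}-\pi_{r^*})_+$.
\end{enumerate}
The third step is reached with probability
$\int(\pi_{r^*}-\pi_{r_k})_+\,d\mu=\int(\pi_{r_k}-\pi_{r^*})_+\,d\mu$. The
conditional density of $Z_{k+1}$ is therefore
$\min(\pi_{r_k},\pi_{r^*})+(\pi_{r_k}-\pi_{r^*})_+=\pi_{r_k}$. So the law of
$(r_k)$ is unchanged, and $(W_k)$ is an i.i.d.\ sample from $\pi_{r^*}$.

\subsection{Theoretical properties of the algorithm}

Consistency requires three assumptions. The first is trivial for SARIS.

\begin{assumption}\label{ass:bounded}
The function $c$ is bounded on bounded sets.
\end{assumption}

\begin{assumption}\label{ass:moment}
For some $q\geq2$, the function $m_q(r)=\int|H_r|^{q-1}(p_0+p_1)\,d\mu$
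satisfies $\sup_km_q(r_k)<\infty$ a.s.
\end{assumption}

\begin{assumption}\label{ass:steps}
The step sizes are positive, $\sum_k\gamma_k=\infty$ and
$\sum_k\gamma_k^2<\infty$.
\end{assumption}

\begin{proposition}\label{prop:as}
Under Assumptions \ref{ass:bounded}, \ref{ass:moment} and \ref{ass:steps},
$r_k\to r^*$ a.s.
\end{proposition}

For the limit law we add three more. The last is again trivial for SARIS, with
$\lambda=1$.

\begin{assumption}\label{ass:cont}
The function $c$ and, for every $z$, the function $r\mapsto\pi_r(z)$ are
continuous at $r^*$.
\end{assumption}

\begin{assumption}\label{ass:power}
$\gamma_k=a/(b+k^\epsilon)$, with $a,b>0$ and $\frac12<\epsilon<1$.
\end{assumption}

\begin{assumption}\label{ass:holder}
$c(r)-c(r^*)=O(|r-r^*|^\lambda)$ as $r\to r^*$, for some $\lambda\in(0,1]$ with
$\epsilon(1+\lambda)>1$.
\end{assumption}

\begin{proposition}\label{prop:clt}
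Suppose that Assumptions \ref{ass:bounded}, \ref{ass:cont} and \ref{ass:power}
hold, and that Assumption~\ref{ass:moment} holds with $q>2$. Then
\[
 V=\frac1{c_1^2}\int\frac{(f_0-r^*f_1)^2}{\pi_{r^*}}\,d\mu
  ={r^*}^2\int\frac{(p_0-p_1)^2}{\pi_{r^*}}\,d\mu
\]
is finite, and
\begin{equation}\label{eq:expansion}
 \frac1n\sum_{k=0}^{n-1}\frac{c(r^*)}{c(r_k)}\,(r_k-r^*)
 =\frac{r^*}n\sum_{k=1}^n\frac{p_0(W_k)-p_1(W_k)}{\pi_{r^*}(W_k)}
 +o_{\Prob}(n^{-1/2}).
\end{equation}
If $c\equiv1$, or more generally under Assumption~\ref{ass:holder}, the
left-hand side can be replaced by $r_n^{AV}-r^*$, and
\[
 \sqrt n\,(r_n^{AV}-r^*)\overset{d}{\longrightarrow}\mathcal{N}(0,V).
\]
\end{proposition}

The variance $V$ does not involve $c$, so it is the same for SARIS and
SARIS-EXT.

\begin{remark}
Suppose that $\pi_{r^*}>0$. The ratio importance sampling estimator built on
$W_1,\dots,W_n$ is
$\hat r_n=\sum_k(f_0/\pi_{r^*})(W_k)\big/\sum_k(f_1/\pi_{r^*})(W_k)$. Its
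denominator is a.s.\ equivalent to $nc_1$, so $\hat r_n-r^*$ also equals the
right-hand side of \eqref{eq:expansion}. Under Assumption~\ref{ass:holder} we
get $r_n^{AV}-\hat r_n=o_{\Prob}(n^{-1/2})$, which explains why the two methods
have the same variance.
\end{remark}

\subsection{The optimal proposal}

For the optimal proposal, only the step sizes remain to be chosen. The lower
bound in the next statement is that of \citet{chen1997}.

\begin{proposition}\label{prop:opt}
Suppose that $f_0$ and $f_1$ are not proportional, that is,
$D=\int|p_0-p_1|\,d\mu>0$. Then $V\geq(r^*D)^2$, with equality if and only if
$\pi_{r^*}=|p_0-p_1|/D$ almost everywhere. For the proposal
$\tilde\pi_r=|f_0-rf_1|$, Assumption~\ref{ass:steps} alone gives $r_k\to r^*$
a.s., and Assumption~\ref{ass:power} alone gives
\[
 \sqrt n\,(r_n^{AV}-r^*)\overset{d}{\longrightarrow}
 \mathcal{N}\bigl(0,(r^*D)^2\bigr).
\]
\end{proposition}

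\section{Comparison with the original statements}\label{sec:compare}

\subsection{Correspondence between the results}

We write G1--G10 for the assumptions of \citet{gbk2024}. Each of G2 and G7
implies Assumption~\ref{ass:moment} with $q=2$, while G5 and G8 are that
assumption with $q=2+\delta$. Assumption~\ref{ass:steps} follows from G3,
Assumption~\ref{ass:power} is G6, and G1 gives the continuity of
$r\mapsto\pi_r(z)$. Every other hypothesis above concerns $c$.

With $c\equiv1$, Propositions \ref{prop:as}--\ref{prop:opt} therefore contain
their Propositions 1 and~2. Proposition~\ref{prop:opt} also contains their
Propositions 3 and~4 for the optimal proposal, without the assumption G10 that
the level sets of $f_0/f_1$ are negligible.

For an arbitrary function $c$, their Proposition~3 imposes no regularity. Their
Proposition~4 imposes G9: the function $h(r)=(c_0-rc_1)/c(r)$ is continuously
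differentiable near $r^*$, and $h'(r^*)<0$. We reach the conclusions of these
two propositions under Assumption~\ref{ass:bounded}, and under Assumptions
\ref{ass:bounded} and~\ref{ass:holder}, respectively. Both assumptions hold
whenever $c$ is locally Lipschitz. Assumption~\ref{ass:holder} is a condition
of the type used by \citet{polyak1992}.

\subsection{An example in a one dimensional uniform setting}

Let $\mu$ be the uniform probability on $[-1,1]$, and take $f_0(z)=2+z$,
$f_1\equiv1$ and $\pi_r\equiv1$, so that $r^*=2$. Let $r_0=3$ and
$\gamma_k=1/(3+k^\epsilon)$, with any $\epsilon\in(\frac12,1)$. Given
$\alpha:[-1,1]\to(0,\frac32]$, extend it by
$\alpha(e)=\alpha(\operatorname{sign}e)/|e|$ for $|e|>1$, and put
$c(2+e)=1/\alpha(e)$.

\begin{proposition}\label{prop:example}
In both cases below, all the hypotheses of Propositions 3 and~4 of
\citet{gbk2024} hold.
\begin{enumerate}
 \item[(i)] If $\alpha(e)=|e-\frac12|$ for $e\neq\frac12$ and
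 $\alpha(\frac12)=1$, then $r_k>r^*+\frac12$ for all $k$.
 \item[(ii)] If $\alpha(e)=1-\frac12\operatorname{sign}(e)|e|^\lambda$, with
 $\lambda>0$ and $\epsilon(1+\lambda)<1$, then $\sqrt n\,(r_n^{AV}-r^*)$ is not
 tight.
\end{enumerate}
\end{proposition}

Among our hypotheses, only Assumption~\ref{ass:bounded} fails in (i), and only
Assumption~\ref{ass:holder} fails in (ii). Case (ii) also shows that the
threshold $1$ in that assumption cannot be lowered. It exploits the familiar
bias caused by a nonlinear mean increment, which \citet{zhang2026} use, with a
quadratic term, to bound rates of Gaussian approximation from below. The
example plays no part in the proofs of Propositions
\ref{prop:as}--\ref{prop:opt}.

\section{Conclusion}\label{sec:conclusion}

Up to $o_{\Prob}(n^{-1/2})$, the error of the averaged SARIS estimator is a
mean of i.i.d.\ variables. Asymptotic normality, the variance formula and the
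agreement between SARIS and SARIS-EXT all follow from this expansion, and the
regularity needed for the optimal proposal is the triangle inequality. Like the
original theorem, our results concern exact draws from $\pi_{r_k}$. We have not
treated Markov chain sampling, nor the variant SARIS-MIXT.

\appendix
\section{Proofs}

Let $\F_k$ be the $\sigma$-algebra generated by the first $k$ iterations of the
construction in Section~\ref{sec:coupling}. We write $\E[X;A]$ for
$\E[X\mathbf 1_A]$, and
\[
 e_k=r_k-r^*,\qquad \alpha_k=\frac{c_1}{c(r_k)},\qquad
 X_{k+1}=H_{r_k}(Z_{k+1}),\qquad
 \sigma_q(r)=\Bigl(\int|H_r|^q\pi_r\,d\mu\Bigr)^{1/q}.
\]
By \eqref{eq:saris} and \eqref{eq:drift}, $e_{k+1}=e_k+\gamma_kX_{k+1}$ and
$\E[X_{k+1}\mid\F_k]=-\alpha_ke_k$. Hence
\begin{equation}\label{eq:square}
 \E[e_{k+1}^2\mid\F_k]=(1-2\gamma_k\alpha_k)e_k^2+\gamma_k^2\sigma_2(r_k)^2.
\end{equation}

\subsection{Proof of Proposition \ref{prop:as}}

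On the finite-dimensional space spanned by $f_0$ and $f_1$ in $L^1(\mu)$, the
norms $\int|g|\,d\mu$ and $\operatorname{ess\,sup}|g|/(p_0+p_1)$ are
equivalent. Taking $g=H_r\pi_r=(f_0-rf_1)/c(r)$ gives
$|H_r|\pi_r\leq C\sigma_1(r)(p_0+p_1)$ almost everywhere, with $C$ independent
of $r$. Multiply by $|H_r|^{q-1}$ and integrate to get
$\sigma_q^q\leq Cm_q\sigma_1$. Since $\sigma_1$ is finite and at most
$\sigma_q$, it follows that $\sigma_q^{q-1}\leq Cm_q$. By
Assumption~\ref{ass:moment},
\begin{equation}\label{eq:moment}
 \sup_k\sigma_2(r_k)\leq\sup_k\sigma_q(r_k)<\infty\quad\text{a.s.}
\end{equation}

Fix an integer $L\geq1$. By \eqref{eq:square}, the process
\[
 e_n^2+2\sum_{k<n}\gamma_k\alpha_ke_k^2+L\sum_{k\geq n}\gamma_k^2,
\]
stopped at the first $n$ such that $\sigma_2(r_n)^2>L$, is a nonnegative
supermartingale, so it converges a.s. By \eqref{eq:moment}, almost surely there
is an $L$ for which it is never stopped. Thus, almost surely,
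$\sum_k\gamma_k\alpha_ke_k^2<\infty$ and $e_n^2$ has a finite limit. In
particular $(r_k)$ is bounded, so $\inf_k\alpha_k>0$ by
Assumption~\ref{ass:bounded}. Since $\sum_k\gamma_k=\infty$, the limit of
$e_n^2$ is $0$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:clt}}

By Proposition~\ref{prop:as} and Assumption~\ref{ass:cont}, almost surely,
$\pi_{r_k}\to\pi_{r^*}$ and $H_{r_k}\to H_{r^*}$ at every point of
$\{\pi_{r^*}>0\}$. Fatou's lemma and \eqref{eq:moment} give
$\sigma_q(r^*)<\infty$, hence $V<\infty$. The variables $Y_k=H_{r^*}(W_k)$ are
i.i.d., and centered by \eqref{eq:drift}. We start from the identity
\begin{equation}\label{eq:identity}
 \sum_{k<n}\alpha_ke_k=\sum_{k<n}Y_{k+1}
 -\underbrace{\sum_{k<n}X_{k+1}}_{T_n}
 +\underbrace{\sum_{k<n}(X_{k+1}-Y_{k+1}+\alpha_ke_k)}_{M_n}.
\end{equation}
Multiplied by $c(r^*)/(nc_1)$, it becomes \eqref{eq:expansion}, provided that
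$T_n$ and $M_n$ are $o_{\Prob}(\sqrt n)$. For $L\geq1$ let
\[
 A_k=\{\sigma_2(r_j)^2\leq L\text{ and }\alpha_j\geq1/L
 \text{ for all }j\leq k\}\in\F_k,\qquad A=\bigcap_kA_k.
\]
The previous proof shows that $\Prob(A)\to1$ as $L\to\infty$, so it is enough
to bound the error terms on $A$, for fixed $L$. Put
$d_k=1/\gamma_{k+1}-1/\gamma_k$. From Assumption~\ref{ass:power} we use only
$\gamma_k\sim ak^{-\epsilon}$ and $0\leq d_k=O(k^{\epsilon-1})$, so shifting
the index of the step sizes changes nothing.

\paragraph{1) The sum of the increments}
Let $w_k=\E[e_k^2;A_k]/\gamma_k$. Since $A_{k+1}\subset A_k$,
\eqref{eq:square} gives
\[
 w_{k+1}\leq(1+d_k\gamma_k)\bigl[(1-2\gamma_k/L)w_k+L\gamma_k\bigr].
\]
So every $w_k$ is finite. As $d_k\to0$, for large $k$ the right-hand side is at
most $(1-\gamma_k/L)w_k+2L\gamma_k\leq\max(w_k,2L^2)$. Hence
\begin{equation}\label{eq:rate}
 \E[e_k^2;A]=O(k^{-\epsilon}).
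\end{equation}
Summing $X_{k+1}=e_{k+1}/\gamma_{k+1}-e_k/\gamma_k-d_ke_{k+1}$ and using
$\E[|e_k|;A]=O(k^{-\epsilon/2})$, we get
\[
 \E[|T_n|;A]=O\Bigl(n^{\epsilon/2}+\sum_{k=1}^nk^{\epsilon/2-1}\Bigr)
 =O(n^{\epsilon/2})=o(\sqrt n).
\]

\paragraph{2) The coupling error}
Let $\Delta_k=X_k-Y_k$ and $s_k=\E[\Delta_{k+1}^2\mid\F_k]$. For $\eta>0$, the
coupling and dominated convergence give
\[
 \Prob(|\Delta_{k+1}|\leq\eta\mid\F_k)\geq
 \int_{\{|H_{r_k}-H_{r^*}|\leq\eta\}}\min(\pi_{r_k},\pi_{r^*})\,d\mu
 \longrightarrow1\quad\text{a.s.}
\]
By the inequalities of H\"older and Minkowski,
\[
 s_k\leq\eta^2+\bigl(\sigma_q(r_k)+\sigma_q(r^*)\bigr)^2\,
 \Prob(|\Delta_{k+1}|>\eta\mid\F_k)^{1-2/q},
\]
so $s_k\to0$ a.s., by \eqref{eq:moment}. Also $s_k\leq2L+2\sigma_2(r^*)^2$ on
$A_k$, hence $\E[s_k;A_k]\to0$. On $A$, $M_n$ coincides with
$\sum_{k<n}\mathbf 1_{A_k}(\Delta_{k+1}-\E[\Delta_{k+1}\mid\F_k])$, whose terms
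are orthogonal in $L^2$. Therefore
\[
 \E[M_n^2;A]\leq\sum_{k<n}\E[s_k;A_k]=o(n),
\]
and \eqref{eq:expansion} is proved.

\paragraph{3) The averaged sequence}
The difference between $r_n^{AV}-r^*$ and the left-hand side of
\eqref{eq:expansion} is
\begin{equation}\label{eq:bias}
 \frac{r_n}n+\frac1n\sum_{k<n}\Bigl(1-\frac{c(r^*)}{c(r_k)}\Bigr)e_k.
\end{equation}
The first term is a.s.\ $O(1/n)$, and the sum vanishes if $c\equiv1$. Under
Assumption~\ref{ass:holder}, since $e_k\to0$, the sum is bounded in absolute
value by $K\sum_{k<n}|e_k|^{1+\lambda}$, where $K$ is an a.s.\ finite random
variable that does not depend on $n$. By Jensen's inequality and
\eqref{eq:rate},
\[
 \sum_{k<n}\E[|e_k|^{1+\lambda};A]=O(n^{1-\epsilon(1+\lambda)/2})=o(\sqrt n).
\]
So \eqref{eq:bias} is $o_{\Prob}(n^{-1/2})$. Finally, the variables
$r^*(p_0-p_1)(W_k)/\pi_{r^*}(W_k)$ are i.i.d.\ and centered, with variance $V$,
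and the classical central limit theorem applies. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:opt}}

Under $\pi_{r^*}$, the function $|p_0-p_1|/\pi_{r^*}$ has mean $D$ and second
moment $V/{r^*}^2$. Hence $V\geq(r^*D)^2$, with equality exactly when this
function equals $D$ almost everywhere on $\{\pi_{r^*}>0\}$. Outside that set
$p_0=p_1$, so equality means $\pi_{r^*}=|p_0-p_1|/D$ almost everywhere.

Now let $\tilde\pi_r=|f_0-rf_1|$. Then $|H_r|\leq1$, and $c(r)>0$ because
$D>0$. The triangle inequality gives $|c(r)-c(s)|\leq c_1|r-s|$. So Assumptions
\ref{ass:bounded}, \ref{ass:moment} (for every $q$), \ref{ass:cont} and
\ref{ass:holder} (with $\lambda=1$) hold. Since $\pi_{r^*}=|p_0-p_1|/D$,
Propositions \ref{prop:as} and~\ref{prop:clt} give the result.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:example}}

Here $H_{2+e}(z)=\alpha(e)(z-e)$, so $|H_r|\leq3$ and G7 and G8 hold. Near
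$e=0$, the function $h(2+e)=-e\alpha(e)$ equals $-e/2+e^2$ in case (i) and
$-e+\frac12|e|^{1+\lambda}$ in case (ii), which gives G9. Assumptions G1, G3,
G4, G6 and G10 are immediate. The $Z_k$ are i.i.d.\ uniform on $[-1,1]$, and
\[
 e_0=1,\qquad e_{k+1}=(1-t_k)e_k+t_kZ_{k+1},\qquad
 t_k=\gamma_k\alpha(e_k)\in(0,\tfrac12].
\]
In particular $|e_k|\leq1$ for all $k$.

(i) If $e_k>\frac12$, then $|e_{k+1}-e_k|\leq2t_k\leq\frac23(e_k-\frac12)$, so
$e_{k+1}>\frac12$.

(ii) By \eqref{eq:expansion} and \eqref{eq:bias},
\[
 \sqrt n\,(r_n^{AV}-r^*)=\frac{S_n}{2\sqrt n}+O_{\Prob}(1),
 \qquad S_n=\sum_{k<n}|e_k|^{1+\lambda}.
\]
For $L=9$ the event $A$ is certain, so $\E e_k^2=O(\gamma_k)$ by
\eqref{eq:rate}. Expanding the second and fourth powers of $e_{k+1}$, and using
$\gamma_k/2\leq t_k\leq3\gamma_k/2$, we find
\[
 \E e_{k+1}^2\geq(1-3\gamma_k)\E e_k^2+\frac{\gamma_k^2}{12},\qquad
 \E e_{k+1}^4\leq\Bigl(1-\frac{\gamma_k}2\Bigr)\E e_k^4
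 +5\gamma_k^2\,\E e_k^2+2\gamma_k^4.
\]
The first inequality gives $\E e_k^2\geq\gamma_k/36$ by induction. By the
second, and since $\gamma_k/\gamma_{k+1}=1+o(\gamma_k)$, the sequence
$u_k=\E e_k^4/\gamma_k^2$ satisfies $u_{k+1}\leq(1-\gamma_k/4)u_k+C\gamma_k$
for some $C$ and all large $k$. It is therefore bounded. H\"older's inequality
$\E e_k^2\leq(\E|e_k|)^{2/3}(\E e_k^4)^{1/3}$ now shows that the $L^1$ and
$L^4$ norms of $e_k$ are both of exact order $k^{-\epsilon/2}$.

As $0<\lambda<1$, Minkowski's inequality shows that $\E S_n$ and
$(\E S_n^2)^{1/2}$ are both of exact order $n^{1-\epsilon(1+\lambda)/2}$. The
Paley--Zygmund inequality gives
\[
 \Prob\bigl(S_n\geq\tfrac12\E S_n\bigr)\geq\frac{(\E S_n)^2}{4\,\E S_n^2},
\]
and the right-hand side is bounded away from $0$. Since
$\E S_n/\sqrt n\to\infty$, the sequence $S_n/\sqrt n$ is not tight.
\hfill$\square$

\end{document}
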